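\documentclass[12pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\dmax}{d_{\max}}
\newcommand{\LUB}{^{\mathrm{LUB}}}
\newcommand{\UB}{^{\mathrm{UB}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\uk}{{\underline k}}
\newcommand{\hj}{{\hat\jmath}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal bounds on the FDP of competition-based discovery lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform band of Ebadi et al.\ bounds the number of false discoveries in target-decoy competition and in the knockoff filter by negative binomial quantiles, adjusted for simultaneity over a fixed index set. We show that this set can be chosen from the data. The resulting band is valid in finite samples under the same assumptions, and over a prescribed range of FDR levels it never gives a larger bound than the uniform band. For a single FDR level in a regular mixture model, its expected excess over the \emph{unadjusted} quantile is bounded, whereas the excess of the uniform band grows faster than $\sqrt n$, where $n$ is the size of the list. We also show that, when false nulls are target wins, our bound minimizes the expected overestimate among all valid bounds, in each such model. The minimum is of order $\sqrt n$, and we attain it up to an additive $O(\sqrt{\log m})$, where $m$ is the number of hypotheses.
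\end{abstract}

\section{Introduction}

Suppose that $m$ hypotheses are tested and some are reported as discoveries. The false discovery proportion (FDP) is the fraction of true nulls among those reported, and the false discovery rate (FDR) is its mean \cite{BH}. Since an experiment produces only one list, it is useful to accompany FDR control with an upper prediction bound on the FDP of that list.

We study this problem for target-decoy competition (TDC) \cite{EG}, the knockoff filter \cite{BC}, and their common generalization, Adaptive SeqStep (AS) \cite{LF}. The hypotheses are sorted by a score, and each is labeled a target win ($L_i=1$) or a decoy win ($L_i=-1$). Hypotheses with neither label are deleted beforehand. For a true null, the odds of a target win are at most a known $B>0$: in TDC $B=1$, and in AS with parameters $c\le\lambda$, $B=c/(1-\lambda)$. Among the top $k$ hypotheses, let $T_k$ count the target wins, $D_k$ the decoy wins and $V_k$ the true null target wins. At FDR level $\alpha$, AS reports the target wins up to the last $k$ with $B(D_k+1)\le\alpha T_k$. As $T_k=k-D_k$, its cutoff is
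\begin{equation}\label{eq:AS}
\max\{k\le m: D_k+1\le q(k+1)\}\vee0,\qquad q=\frac{\alpha}{\alpha+B}.
\end{equation}

Let $N_d$ be the number of true null target wins before the $d$th decoy win. Janson and Su observed that, for a fixed $d$, $N_d$ is dominated by a negative binomial variable \cite{JS}. Its $1-\gamma$ quantile $\beta_d(\gamma)$, which we call the unadjusted quantile, therefore bounds $N_d$ with confidence $1-\gamma$. Because AS selects $d$ from the data, existing bounds for its list are read off bands that hold for many $d$ at once. Katsevich and Ramdas gave a linear band \cite{KR}. Ebadi, Luo, Freestone, Noble and Keich introduced the typically much tighter uniform band (UB) $\{\beta_d(u)\}_{d\in\Delta}$, with $u$ calibrated to a fixed set $\Delta=\{1,\dots,\dmax\}$ \cite[Theorem 1]{ELFNK}. They noted that the resulting bound, TDC-UB, is often conservative, and they suggested optimizing $\Delta$. Other simultaneous bounds include those of Li, Maathuis and Goeman, who use joint $k$-FWER control and closed testing \cite{LMG}, and the consistent envelopes of Meah, Blanchard and Roquain \cite{MBR}.

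Here we choose $\Delta$ from the labels. Theorem~\ref{thm:free}, which contains the theorem of \cite{ELFNK} as a special case, shows that the lower end of $\Delta$ can be chosen in this way without any correction. Our main result, Theorem~\ref{thm:main}, selects both ends and gives the ``localized uniform band'' (LUB). Its bound, TDC-LUB, is never larger than TDC-UB over the chosen range of FDR levels. For one level in a regular model it exceeds the unadjusted quantile by $O(1)$ on average (Theorem~\ref{thm:size}). Thus, with $T$ discoveries, the bound on the FDP is at most
\[
\alpha+z_\gamma\sqrt{(1+B)\alpha/T}+O_P(1/T),\qquad z_\gamma=\Phi^{-1}(1-\gamma),
\]
while for TDC-UB the factor that replaces $z_\gamma$ diverges. Theorem~\ref{thm:opt} gives a matching lower bound for all valid procedures. A simultaneous envelope that is not tuned to $\alpha$, even one obtained by closed testing, cannot attain this accuracy at two separated levels (Remark~\ref{rem:two}).

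Our construction builds on two known ideas. The first is the stepdown argument that traces any error to one nonrandom index, used for FDP control by Guo and Romano \cite{GR} and, with competition, by Luo et al.\ \cite{Luo}. The second is the locally simultaneous inference of Zrnic and Fithian \cite{ZF}, which corrects only over plausible selections; see also their method for inference on a winner \cite{ZF2}. They prove that localization can dominate simultaneous inference for centered two-sided intervals. UB is one-sided, while locating the cutoff requires two-sided control, so domination needs a further argument here.

\section{Upper prediction bands on a random index set}\label{sec:bands}

We keep the assumption of \cite{ELFNK}. Put $R=1/(1+B)$.

\begin{Assumption}\label{ass}
Given the scores, the set $N$ of true nulls and the false null labels, the true null labels are independent, and each equals $-1$ with probability at least $R$.
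\end{Assumption}

\begin{Remark}
In Sections \ref{sec:bands}--\ref{sec:interp} we condition as in Assumption~\ref{ass}, and we may take each probability to be exactly $R$. Indeed, a label with decoy probability $R_i>R$ can be generated by declaring a decoy win with probability $(R_i-R)/(1-R)$, and otherwise drawing it with decoy probability $R$. Condition on the declared hypotheses and count them as false nulls. This changes neither the labels nor any $V_k$.
\end{Remark}

\begin{Definition}
Functions $\{\psi_d\}_{d\in\Delta}$ of the labels form a $1-\gamma$ upper prediction band for $\{N_d\}_{d\in\Delta}$ if $P(N_d\le\psi_d\text{ for all }d\in\Delta)\ge1-\gamma$.
\end{Definition}

Fix $\gamma\in(0,1)$ and a range of FDR levels $0\le\alpha_0\le\alpha_1<1$. For $h=0,1$ let $q_h=\alpha_h/(\alpha_h+B)$, let $k_h$ be the cutoff \eqref{eq:AS} at level $\alpha_h$, and let $d_h=D_{k_h}+1$. Intervals of indices consist of integers. As in \cite{ELFNK} we take $\Delta=[1,\dmax]$ with $\dmax=\lfloor q_1(m+1)\rfloor$, which we assume is positive. Then $d_1\in\Delta$. Let $i_d$ be the position of the $d$th decoy win, with $i_d=m+1$ if $d>D_m$, so that $N_d=V_{i_d-1}$.

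Extend the true null labels to an infinite iid sequence. Let $X_r$ be the number of decoy wins among its first $r$ terms, and $U_d$ the number of target wins before its $d$th decoy win. Fewer than $d$ true null decoy wins precede $i_d$, so
\begin{equation}\label{eq:dom}
N_d\le U_d\quad\text{for all }d.
\end{equation}
The process $U$ is a random walk with step law $P(U_1=v)=R(1-R)^v$, $v\ge0$, of mean $B$ and variance $\sigma^2=B(1+B)$. Define
\[
\beta_d(u)=\min\{v\ge0:P(U_d>v)\le u\},\qquad \cR=\{P(U_d>v):d\in\Delta,\ v\ge0\}.
\]
For a nonempty $J\subset\Delta$ let $u_J$ be the largest $u\in\cR$ with $P(\exists d\in J:U_d>\beta_d(u))\le\gamma$. The set $\cR$ accumulates only at $0$ and contains the positive powers of $1-R$. Hence, by the union bound, $u_J$ exists and
\begin{equation}\label{eq:ulow}
u_J\ge u_\Delta\ge(1-R)\gamma/m.
\end{equation}
The uniform band is $\xi_d=\beta_d(u_\Delta)$. We use this notation for all $d\ge1$.

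Call an index $d$ \emph{early} if $d\le D_m+1$ and $q_0i_d<d+1$. If $d_0\le d\le D_m$ then $k_0<i_d\le m$, so \eqref{eq:AS} gives $d+1>q_0(i_d+1)$. Therefore
\begin{equation}\label{eq:early}
\text{every }d\in[d_0,D_m]\text{ is early.}
\end{equation}
Whether $d$ is early is observed, and it compares the unobserved $N_d$ with a fixed number.

\begin{Lemma}\label{lem:y}
There are nonrandom numbers $y_d$ such that, for every $d\le D_m+1$: if $d$ is early then $N_d\le y_d$, and if $N_d<y_d$ then $d$ is early.
\end{Lemma}
\begin{proof}
The sum $M(k)=V_k+D_k$ counts the top $k$ hypotheses that are not false null target wins. It is therefore nonrandom and nondecreasing. For $d\le D_m+1$ we have $N_d=M(i_d-1)-(d-1)$. Let $t_d$ be the largest $i\in[1,m+1]$ with $q_0i<d+1$. Then $d$ is early exactly when $i_d\le t_d$, and $y_d=M(t_d-1)-(d-1)$ has both properties.
\end{proof}

\begin{Theorem}\label{thm:free}
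Write $\xi^{[j]}_d=\beta_d(u_{[j,\dmax]})$, and let $j_0$ be the smallest early index. With probability at least $1-\gamma$, every early $d\in\Delta$ satisfies $N_d\le\xi_d^{[j_0]}\le\xi_d$.
\end{Theorem}
\begin{proof}
Note that $\xi_d^{[j]}$ is nonincreasing in $j$. An early $d$ with $y_d\le\xi_d^{[d]}$ thus always satisfies $N_d\le y_d\le\xi^{[j_0]}_d$. If some $d\in\Delta$ has $y_d>\xi^{[d]}_d$, let $j$ be the smallest such index. It is nonrandom, so with probability at least $1-\gamma$ we have $U_d\le\xi_d^{[j]}$ on $[j,\dmax]$. On this event consider an early $d$ with $y_d>\xi^{[d]}_d$. Then $j\le d\le D_m+1$ and $N_j\le\xi_j^{[j]}<y_j$, so $j$ is early. Hence $j_0\le j$ and $N_d\le\xi^{[j]}_d\le\xi^{[j_0]}_d$.
\end{proof}

When $\alpha_0=0$ every $d\le D_m+1$ is early, and since $N_d$ is constant from $D_m+1$ on, we recover \cite[Theorem 1]{ELFNK}. When $\alpha_0>0$ we no longer pay for the initial stretch of indices that are not early.

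\section{Setting both ends of $\Delta$}

To discard large indices too, we need to know where the cutoffs could have fallen.

\begin{Lemma}\label{lem:sqrt}
If $S$ is a sum of independent Bernoulli variables with $ES=\mu$, and $t>0$, then each of the events $\sqrt S\ge\sqrt\mu+t$ and $\sqrt S\le\sqrt\mu-t$ has probability at most $e^{-t^2}$.
\end{Lemma}
\begin{proof}
Chernoff's bound for the tail beyond $x$ is $\exp\{-(x\log(x/\mu)-x+\mu)\}$. As $\log(x/\mu)\ge2(1-\sqrt{\mu/x})$, it is at most $\exp\{-(\sqrt x-\sqrt\mu)^2\}$.
\end{proof}

Fix $\nu\in(0,\gamma)$ and define
\[
\cC=\{|\sqrt{X_r}-\sqrt{Rr}|\le w\text{ for all }r\le m\},\qquad \cU=\{U_d\le\xi_d\text{ for all }d\in\Delta\},
\]
where $w\ge\sqrt{\log(1/u_\Delta)}$ is any constant for which $P(\cC)\ge1-\nu$. By Lemma~\ref{lem:sqrt} the latter holds if $w^2\ge\log(2m/\nu)$. For integers $x\ge0$ and $d\ge1$ put
\[
g(x)=x+\xi_{x+1},\qquad \zeta_d=(\sqrt{d-1}+w)^2/R-(d-1).
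\]
By the minimality of $\xi_{x+1}$ we have $u_\Delta<P(U_{x+1}\ge\xi_{x+1})=P(X_{g(x)}\le x)$. Lemma~\ref{lem:sqrt} then gives
\begin{equation}\label{eq:g}
\sqrt{Rg(x)}\le\sqrt x+w .
\end{equation}

\begin{Lemma}\label{lem:mu}
Let $\mu_k=ED_k$.
\begin{enumerate}
\item[(a)] Always, $\mu_k\ge RD_k$.
\item[(b)] On $\cC$, $|\sqrt{D_k}-\sqrt{\mu_k}|\le w$ for all $k$.
\item[(c)] On $\cC\cup\cU$, $\sqrt{\mu_k}\le\sqrt{D_k}+w$ whenever $D_k<\dmax$, and $N_d\le\zeta_d$ for all $d\in\Delta$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Suppose the top $k$ hypotheses include $r$ true nulls and $f$ false null decoy wins. Then $D_k=f+X_r$ and $\mu_k=f+Rr\ge R(f+r)=R(V_k+D_k)$, which gives (a). Adding $f$ to two nonnegative numbers does not increase the distance between their square roots, which gives (b).

On $\cU$, if $D_k<\dmax$ then $r\le X_r+U_{X_r+1}\le g(X_r)$, so $\sqrt{Rr}\le\sqrt{X_r}+w$ by \eqref{eq:g}. Adding $f$ again gives the first claim of (c). It follows that $V_k\le\mu_k/R-D_k\le(\sqrt{D_k}+w)^2/R-D_k$. The last expression increases with $D_k$, and taking $k=i_d-1$ completes the proof.
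\end{proof}

We next specify the indices at which the band should be tight. According to UB, the top $k$ hypotheses include at least $T_k-\xi_{D_k+1}=k-g(D_k)$ true discoveries. Let $k^\dagger$ be the largest maximizer of this quantity over $0\le k\le k_0$, and set
\[
I=I(L)=[D_{k^\dagger}+1,\,d_1]\quad\text{if }k_1>0,\qquad I=\emptyset\quad\text{if }k_1=0.
\]
When AS makes discoveries, $I$ contains $[d_0,d_1]$ as well as the index that interpolation will use.

Let $J^*$ be the smallest interval that contains $I(L')$ for every $L'\in\{\pm1\}^m$ whose decoy counts satisfy
\begin{equation}\label{eq:plaus}
|\sqrt{D'_k}-\sqrt{\mu_k}|\le w\quad\text{for all }k.
\end{equation}
This interval is nonrandom but unknown. To enclose it, define for $0\le k\le m$
\[
a^\circ_k=\big\lceil(\sqrt{RD_k}-w)_+^2\big\rceil,\qquad a_k=\big\lceil(\sqrt{D_k}-2w)_+^2\big\rceil,\qquad b_k=\big\lfloor(\sqrt{D_k}+2w)^2\big\rfloor,
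\]
and $\uk=\max\{k:b_k+1\le q_0(k+1)\}\vee0$. For $x=a$ and $x=a^\circ$ let
\begin{align}
s(x)&=1+\min\{x_k:\ k-g(x_k)\ge\uk-g(b_\uk)\},\label{eq:s}\\
e(x)&=\max\{\lfloor q_1(k+1)\rfloor:\ x_k+1\le q_1(k+1)\}\vee0.\notag
\end{align}
The condition in \eqref{eq:s} holds for $k=\uk$, so the minimum exists. Our two windows are
\begin{equation}\label{eq:windows}
J^\circ=[s(a^\circ),e(a^\circ)],\qquad \hat J=J^\circ\cap[s(a),e(a)].
\end{equation}
Both are subsets of $\Delta$.

\begin{Lemma}\label{lem:window}
Always $I\subset\hat J$. On $\cC\cup\cU$, $J^*\subset J^\circ$. On $\cC$, $I\subset J^*\subset\hat J$.
\end{Lemma}
\begin{proof}
We claim that if $D'_k\ge x_k$ for all $k$ and $D'_\uk\le b_\uk$, then $I(L')\subset[s(x),e(x)]$. Use primes for quantities computed from $L'$, and assume $k_1'>0$. Then $x_{k_1'}+1\le d_1'\le q_1(k_1'+1)$, so $d_1'\le e(x)$. Also $k_0'\ge\uk$, so $l=(k^\dagger)'$ satisfies
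\begin{equation}\label{eq:qual}
l-g(x_l)\ge l-g(D'_l)\ge\uk-g(D'_\uk)\ge\uk-g(b_\uk).
\end{equation}
Hence $s(x)\le x_l+1\le D'_l+1$, proving the claim.

Taking $L'=L$ gives $I\subset\hat J$. Now let $L'$ satisfy \eqref{eq:plaus}. By Lemma~\ref{lem:mu}(a), $D'\ge a^\circ$. The definition of $\uk$ implies $D_\uk<\dmax$, so on $\cC\cup\cU$ part (c) gives $D'_\uk\le b_\uk$. On $\cC$, part (b) gives $D'\ge a$ and shows that $L$ itself satisfies \eqref{eq:plaus}. The remaining inclusions follow.
\end{proof}

Call an interval $J\subset\Delta$ \emph{affordable} if $P(\exists d\in J:U_d>\xi_d)\le\gamma-\nu$. In that case restricting UB to $J$ saves enough probability to pay for $\cC$. Fix a slope $\kappa\ge0$, and for $j\in J$ let
\[
\cA(J,j,u)=\{U_d\le\xi_d\ \ \forall d\in J\}\cap\{U_d\le\beta_d(u)+\kappa(d-j)\ \ \forall d\in J,\ d\ge j\}.
\]
Call $u\in[u_\Delta,1)$ \emph{feasible} for $J$ if $P(\cA(J,j,u))\ge1-\gamma+\nu$ for every $j\in J$. If $J$ is nonempty and affordable then $u_\Delta$ is feasible, and we let $u(J)$ be the largest feasible element of $\cR$. A nonempty subinterval $J'$ of $J$ is again affordable, and $u(J')\ge u(J)$. Rounding $u$ down to $\cR$ does not change $\beta_d(u)$ for $d\in\Delta$, so $\beta_d(u(J))\le\beta_d(u)$ for every feasible $u$.

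If $I\ne\emptyset$ and $J^\circ$ is affordable, put $\hat u=u(\hat J)$ and let $\hj$ be the smallest early index in $\hat J$, when there is one. The localized uniform band is
\begin{equation}\label{eq:LUB}
\xi_d\LUB=\begin{cases}
\xi_d\wedge\{\beta_d(\hat u)+\kappa(d-\hj)\}&d\in I,\ d\text{ is early and }J^\circ\text{ is affordable},\\
\xi_d&\text{all other }d\in I,\\
\zeta_d&d\in\Delta\setminus I.
\end{cases}
\end{equation}

\begin{Theorem}\label{thm:main}
Under Assumption~\ref{ass}, $\{\xi\LUB_d\}_{d\in\Delta}$ is a $1-\gamma$ upper prediction band for $\{N_d\}_{d\in\Delta}$. For every label sequence, $\xi_d\LUB\le\xi_d$ for all $d\in I$.
\end{Theorem}
\begin{proof}
The second statement is immediate. For the first we distinguish two nonrandom cases.

Suppose $J^*$ is not affordable, and work on $\cU$, which has probability at least $1-\gamma$. By Lemma~\ref{lem:window}, $J^\circ\supset J^*$ is not affordable either. Each $\xi_d\LUB$ is then $\xi_d$ or $\zeta_d$, and both bound $N_d$, by \eqref{eq:dom} and Lemma~\ref{lem:mu}(c).

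Suppose $J^*$ is affordable. If it is empty, then on $\cC$ so is $I$, and Lemma~\ref{lem:mu}(c) applies. Otherwise let $u^*=u(J^*)$, and let $j$ be the smallest $d\in J^*$ with $y_d>\beta_d(u^*)$, or any element of $J^*$ if there is no such $d$. As $j$ is nonrandom, the event $\cC\cap\cA(J^*,j,u^*)$ has probability at least $1-\gamma$, and we work on it. Then $N_d\le\zeta_d$ on $\Delta$, and $N_d\le\xi_d$ on $I\subset J^*$.

It remains to treat an early $d\in I$ when $J^\circ$ is affordable. Since $J^*\subset\hat J$, we have $\hat u\le u^*$ and $\hj\le d$. If $y_d\le\beta_d(u^*)$, Lemma~\ref{lem:y} gives $N_d\le\beta_d(u^*)\le\beta_d(\hat u)$. Otherwise $j\le d\le D_m+1$ and $N_j\le U_j\le\beta_j(u^*)<y_j$. By Lemma~\ref{lem:y} $j$ is early, so $\hj\le j$, and
\[
N_d\le U_d\le\beta_d(u^*)+\kappa(d-j)\le\beta_d(\hat u)+\kappa(d-\hj).\qedhere
\]
\end{proof}

\section{Interpolation}\label{sec:interp}

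The number of true discoveries $T_k-V_k$ is nondecreasing, and $V_l\le N_{D_l+1}$. Following \cite{GHS,ELFNK}, a band $\psi$ therefore yields the simultaneous bounds
\[
\bar V_k[\psi]=T_k-\max_{0\le l\le k}(T_l-\psi_{D_l+1})_+\qquad(D_k<\dmax)
\]
on $V_k$. Dividing by $T_k\vee1$ bounds the FDP. The choice $\psi=\xi$ gives the interpolated TDC-UB of \cite{ELFNK}, and $\psi=\xi\LUB$ defines TDC-LUB.

\begin{Corollary}\label{cor:dom}
With probability at least $1-\gamma$, $V_k\le\bar V_k[\xi\LUB]$ for all $k$ with $D_k<\dmax$. For every label sequence, $\bar V_k[\xi\LUB]\le\bar V_k[\xi]$ for all $k\in[k_0,k_1]$, and in particular at the cutoff of every FDR level between $\alpha_0$ and $\alpha_1$.
\end{Corollary}
\begin{proof}
Validity follows from Theorem~\ref{thm:main}. If $k_1=0$ both bounds vanish. Otherwise the maximum defining $\bar V_k[\xi]$ is attained at some $l\in[k^\dagger,k]$, and then $D_l+1\in I$.
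\end{proof}

\section{Comparative analysis}

We write $\bar V\LUB=\bar V_{k_1}[\xi\LUB]$ and $\bar V\UB=\bar V_{k_1}[\xi]$, and abbreviate $\alpha=\alpha_1$ and $q=q_1$.

\subsection{Bounds that use only the number of decoy wins}

One might hope that a bound needed only at the cutoff need not come from a band. This fails for bounds that depend only on $d_1$, even if $\Delta$ or the shape of the band is optimized in advance.

\begin{Proposition}\label{prop:det}
Let $\{\psi_d\}_{d\in\Delta}$ be nonrandom, nondecreasing, nonnegative integers such that $\lceil Bd/\alpha\rceil-\psi_d$ is positive and nondecreasing. Then, for some configuration satisfying Assumption~\ref{ass},
\[
P(V_{k_1}>\psi_{d_1})=P(\exists d\in\Delta:U_d>\psi_d).
\]
\end{Proposition}
\begin{proof}
Let $l_d=\lceil d/q\rceil-1=d-1+\lceil Bd/\alpha\rceil\le m$. Both $d+\psi_d$ and $l_d-d-\psi_d$ are nonnegative and nondecreasing. We can therefore place the true nulls so that exactly $d+\psi_d$ of them are among the top $l_d$, for each $d\in\Delta$. Give them decoy probability $R$, and let the false nulls be target wins. Then $D_{l_d}<d$ exactly when $U_d>\psi_d$. If this occurs for some $d$, then $k_1\ge l_d>0$. Conversely, if $k_1>0$ then $d=d_1$ satisfies $l_d\le k_1$, so $D_{l_d}<d$ and $V_{k_1}\ge d+\psi_d-D_{l_d}>\psi_d$. Both events thus coincide with $\{k_1>0\}$.
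\end{proof}

\subsection{Regular mixture models}

From now on $m\to\infty$, while $B$, $\gamma<1/2$, $\kappa$ and $0<\alpha_0\le\alpha_1$ are fixed. We take $\nu=m^{-2}$ and $w^2=\log(2m^3)$, which \eqref{eq:ulow} permits for large $m$. We no longer condition on $N$.

\begin{Definition}\label{def:reg}
Suppose the labels are independent, with $p_i=P(L_i=-1)$ and $\Pi_k=\sum_{i\le k}p_i$. The model is \emph{regular} at level $\alpha$, with nominal cutoff $n=n(m)$, if for some fixed $\eta>0$ and all large $m$ we have $\log^3m\le n\le m/(1+\eta)$ and
\begin{enumerate}
\item[(R1)] $|\Pi_n-qn|\le1$;
\item[(R2)] $p_i\ge q+\eta$ for $|i-n|\le\eta n$, and $\Pi_k-\Pi_n\ge(q+\eta)(k-n)$ for $n\le k\le m$;
\item[(R3)] $p_i\le R-\eta$ for $i\le(1+\eta)n$.
\end{enumerate}
\end{Definition}

In words, the mean decoy count crosses the AS boundary at $n$ at a positive angle and does not return, and no part of the list consists purely of true nulls. The list may be a vanishing fraction of the hypotheses.

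\begin{Remark}\label{rem:ex}
Suppose $\max_i|p_i-p(i/m)|\to0$, where $p:[0,1]\to[0,R]$ is continuous and strictly increasing, and $p(0)<q<\int_0^1p$. The convex function $\int_0^xp-qx$ has one zero $x^*\in(0,1)$, and $q<p(x^*)<R$. The model is therefore regular, with $n\sim x^*m$.

An example is the calibrated normal mixture of \cite{ELFNK} with shift $\rho>0$, when each hypothesis is independently null with probability $\pi_0=1-\pi_1\in(0,1)$ and we condition on the scores. At score $t$ the odds of a target win are $(\pi_0+\pi_1\ell)/(\pi_0+\pi_1\bar\ell)$, where $\ell=\varphi(t-\rho)/\varphi(t)$ and $\bar\ell=\Phi(t-\rho)/\Phi(t)$. These odds increase strictly from $1$ to $\infty$, because $\bar\ell<\ell$ and $0<(\log\bar\ell)'<\rho=(\log\ell)'$. The required convergence holds almost surely by the Glivenko--Cantelli theorem.
\end{Remark}

We assume regularity at both levels, with nominal cutoffs $n_0$ and $n_1=n$ such that $q_1n_1/(q_0n_0)\to\theta\in[1,\infty)$. If $\alpha_0=\alpha_1$ we take $n_0=n_1$. Put $\Lambda=\sqrt{n\log m}$, so that $\Lambda\le n^{2/3}$. Below, $m$ is sufficiently large. The constants $C$, $K$ and those in $O(\cdot)$ depend only on the fixed parameters, and may change between occurrences.

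\begin{Lemma}\label{lem:nb}
Let $z_u=\Phi^{-1}(1-u)$.
\begin{enumerate}
\item[(a)] $\max_vP(U_d=v)\le C/\sqrt d$, and $\beta_d(u)=Bd+z_u\sigma\sqrt d+O(1)$ uniformly in $d$ and in $u$ in any fixed compact subset of $(0,1)$.
\item[(b)] $u_\Delta\to0$.
\item[(c)] There is a $K$ such that every $J=[s,e]\subset\Delta$ with $s\ge K\log^2m$ is affordable.
\item[(d)] If in addition $\kappa>0$ and $0\le e-s\le s^{3/4}$, then $\beta_d(u(J))\le\beta_d(\gamma)+C$ for all $d\in J$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (a) follows from the Berry--Esseen theorem. For fixed $u$, (a) and the law of the iterated logarithm give $P(\exists d\in\Delta:U_d>\beta_d(u))\to1$, which proves (b).

(c) Let $F=\{\exists d\in J:U_d>\xi_d\}$ and $v=\xi_1+1$. Since $(1-R)^{\xi_1}>u_\Delta$, \eqref{eq:ulow} gives $v=O(\log m)$ and $P(U_1=v)\ge1/(Cm)$. The law of $U_{s-1}$ is unimodal, so its total variation distance from its unit shift equals its largest atom. By the Markov property and (a),
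\[
|P(F\mid U_1=v)-P(F\mid U_1=v')|\le C|v-v'|/\sqrt s .
\]
Averaging over $v'$ gives $P(F\mid U_1=v)\le P(F)+C(v+B)/\sqrt s\le(1+\gamma)/2$ if $K$ is large. The events $F$ and $\{U_1=v\}\setminus F$ are disjoint subsets of $\cU^c$. Hence $P(F)\le\gamma-(1-\gamma)/(2Cm)\le\gamma-\nu$.

(d) Fix $j\in J$ and $\gamma/2\le u\le\gamma$. By (a) there is a $C_1\ge0$ with $\beta_d(u)\ge\beta_j(u)+B(d-j)-C_1$ for all $d\ge j$. The variable
\[
H=\sup_{r\ge0}\{U_{j+r}-U_j-(B+\kappa)r\}
\]
is independent of $U_j$, and its law does not depend on $j$. Its mean is finite, because the walk has negative drift and steps with exponential tails. So $F_1=\{U_j>\beta_j(u)-H-C_1\}$ has probability at most $u+C/\sqrt s$, by (a).

Off $F_1$ we have $U_d\le\beta_d(u)+\kappa(d-j)$ for all $d\ge j$. In particular $U_j-Bj\le z_{\gamma/2}\sigma\sqrt e+C$. On the other hand, (b) gives $\xi_d-Bd\ge z_{\gamma/4}\sigma\sqrt s-C$ on $J$. As $e/s\to1$, off $F_1$ the event $F$ forces
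\[
\max_{d\in J}|U_d-U_s-B(d-s)|\ge\sqrt s/C.
\]
By Doob's inequality for fourth moments, this has probability at most $C(e-s)^2/s^2\le C/\sqrt s$. Altogether $P(\cA(J,j,u)^c)+\nu\le u+C_2/\sqrt s$, with $C_2$ independent of $j$ and $u$. Thus $u=\gamma-C_2/\sqrt s$ is feasible, and (a) shows that $\beta_d(u)\le\beta_d(\gamma)+C$ on $J$.
\end{proof}

Let $\cE=\{|\sqrt{D_k}-\sqrt{\Pi_k}|\le w\text{ for all }k\}$. By Lemma~\ref{lem:sqrt}, $P(\cE^c)\le m^{-2}$.

\begin{Lemma}\label{lem:loc}
On $\cE$ the following hold. For $h=0,1$, $k_h=n_h+O(\Lambda)$ and $d_h=q_hn_h+O(\Lambda)$. Also $k^\dagger=n_0+O(\Lambda)$, and the endpoints of $\hat J$ are $q_0n_0+O(\Lambda)$ and $q_1n_1+O(\Lambda)$. Finally, the first line of \eqref{eq:LUB} applies to every $d\in[d_0,d_1]$.
\end{Lemma}
\begin{proof}
On $\cE$ each of $a_k$, $D_k$, $b_k$ and $a_k^\circ/R$ equals $\Pi_k+O(\Lambda(1+k/n))$. If $k\ge n_h$ and $a_k+1\le q_h(k+1)$, then (R1) and (R2) give
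\[
\eta(k-n_h)\le\Pi_k-q_hk+1\le C\Lambda(1+k/n),
\]
so $k\le n_h+O(\Lambda)$. At $k=n_h-\lceil K\Lambda\rceil$ they give $\Pi_k\le q_hk+1-\eta K\Lambda$, so $b_k+1\le q_h(k+1)$ if $K$ is large. As $a\le D\le b$, this proves the claims about $k_h$ and $d_h$. It also shows that $\uk=n_0+O(\Lambda)$ and $e(a)=q_1n_1+O(\Lambda)$.

By \eqref{eq:g} and Lemma~\ref{lem:nb}(a,b), $g(x)=x/R+O(\Lambda)$ for $x=O(n)$. By (R3), $A_k=k-\Pi_k/R$ has increments at least $\eta$ up to $\uk$. The minimum in \eqref{eq:s} is attained at the smallest $k$ that satisfies its condition; call it $l$, so that $l\le\uk$.

For the sequence $a$ the condition gives $A_l\ge A_\uk-O(\Lambda)$. Hence $l=n_0+O(\Lambda)$ and $s(a)=q_0n_0+O(\Lambda)$. By \eqref{eq:qual} with $L'=L$ we have $l\le k^\dagger\le k_0$, which locates $k^\dagger$. The inclusions $[d_0,d_1]\subset\hat J\subset[s(a),e(a)]$ locate $\hat J$.

For the sequence $a^\circ$ the condition gives $A_l+B\Pi_l=l-\Pi_l\ge A_\uk-O(\Lambda)$. Therefore
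\[
B\Pi_l\ge\eta(\uk-l)-O(\Lambda)\ge\eta(\Pi_\uk-\Pi_l)-O(\Lambda).
\]
It follows that $\Pi_l$, and hence $s(a^\circ)$, is at least $n/C$. As $n\ge\log^3m$, $J^\circ$ is affordable by Lemma~\ref{lem:nb}(c). Finally, $0<k_1<m$ implies $L_{k_1+1}=-1$ by maximality. Thus $d_1\le D_m$, and \eqref{eq:early} applies.
\end{proof}

\subsection{The size of the bounds}

Let $W$ be a standard Brownian motion, and let $z(\theta)$ be the $1-\gamma$ quantile of $\sup_{1\le t\le\theta}W_t/\sqrt t$. Note that $z(1)=z_\gamma$.

\begin{Theorem}\label{thm:size}
In a regular model the following hold.
\begin{enumerate}
\item[(a)] If $\kappa=0$, then $\max_{d_0\le d\le d_1}|\xi_d\LUB-Bd-z(\theta)\sigma\sqrt d\,|=o_P(\sqrt n)$.
\item[(b)] If $\alpha_0=\alpha_1$ and $\kappa>0$, then $E\big(\bar V\LUB-\beta_{d_1}(\gamma)\big)_+=O(1)$.
\item[(c)] In contrast, $\big(\bar V\UB-\beta_{d_1}(\gamma)\big)/\sqrt n\to\infty$ in probability.
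\end{enumerate}
\end{Theorem}
\begin{proof}
(a) When $\kappa=0$, a value $u\ge u_\Delta$ is feasible for $J$ exactly when $P(\exists d\in J:U_d>\beta_d(u))\le\gamma-\nu$. Fix $u$. By Donsker's theorem and Lemma~\ref{lem:nb}(a), this probability tends to $P(\sup_{1\le t\le\theta}W_t/\sqrt t>z_u)$, uniformly over intervals with endpoints as in Lemma~\ref{lem:loc}. Given $(W_t-W_1)_{t\ge1}$, the supremum is an increasing bijection of $\mathbb R$ as a function of $W_1$. Its distribution function is therefore continuous and strictly increasing. So on $\cE$, a fixed $u$ is eventually feasible for $\hat J$ if $z_u>z(\theta)$, and infeasible if $z_u<z(\theta)$. This places $\xi_d\LUB=\beta_d(\hat u)$ between the corresponding quantiles, and Lemma~\ref{lem:nb}(a) gives the claim.

(b) By Lemmas \ref{lem:nb}(d) and \ref{lem:loc}, on $\cE$
\[
\bar V\LUB\le\xi\LUB_{d_1}\le\beta_{d_1}(\gamma)+C+\kappa(d_1-\hj).
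\]
Since $\bar V\LUB\le m$, the complement of $\cE$ contributes at most $1/m$ to the expectation. Consider the stopping time
\[
\tau=\min\{k\ge(1-\eta)n:D_k+1>qk\}\wedge m.
\]
On $\cE$ we have $\hj=qn+O(\Lambda)$, whereas (R2) gives $D_k\le qn-n/C$ for $k\le(1-\eta)n$. Hence $i_\hj>(1-\eta)n$. As $\hj$ is early, $\tau\le i_\hj\le i_{d_1}=k_1+1$, and so $d_1-\hj\le k_1+1-\tau$.

If $\cE$ holds and $k_1=\tau+r$ with $r\ge1$, then $\tau+r\le(1+\eta)n$ and $D_{\tau+r}-D_\tau<q(r+1)$. Condition on the labels up to $\tau$. By (R2) and Hoeffding's inequality, these two inequalities hold together with probability at most $\exp\{-2(\eta r-1)_+^2/r\}$. Summing over $r$ gives
\begin{equation}\label{eq:tau}
E\big(|k_1-\tau|\,1_\cE\big)=O(1),
\end{equation}
and (b) follows.

(c) As $\bar V\UB$ does not depend on $\alpha_0$, take $\alpha_0=\alpha_1$. On $\cE$, $k^\dagger-g(D_{k^\dagger})=n-\Pi_n/R+O(\Lambda)>0$. With $d=D_{k^\dagger}+1=qn+O(\Lambda)$ we thus have
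\[
\bar V\UB-Bd_1=(\xi_d-Bd)+\sum_{k^\dagger<i\le k_1}\big(1-1_{\{L_i=-1\}}/R\big).
\]
By Lemma~\ref{lem:nb}(a,b), $(\xi_d-Bd)/\sqrt n\to\infty$. The range of summation lies in a nonrandom interval of length $O(\Lambda)$, on which the terms are independent, bounded and of positive mean. By Kolmogorov's inequality the sum is at least $-O_P(\sqrt\Lambda)$. Finally, $\beta_{d_1}(\gamma)-Bd_1=O(\sqrt n)$ on $\cE$.
\end{proof}

\subsection{Comparison with all valid bounds}

Call a model \emph{clean} if hypothesis $i$ is a true null with probability $p_i/R$, independently of the others, true nulls have decoy probability $R$, and false nulls are target wins. Every law of independent labels with all $p_i\le R$ arises from a clean model.

Call a bound $\bar V$ \emph{valid} if $P(V_{k_1}>\bar V)\le\gamma$ for every fixed $N$, when the true null labels are iid with decoy probability $R$ and the false nulls are target wins. This is weaker than validity under Assumption~\ref{ass}. The bound may be any randomized function of the labels, and it may be designed with knowledge of the $p_i$.

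\begin{Theorem}\label{thm:opt}
Consider a clean model that is regular at level $\alpha$. Put $\sigma_n=\sigma\sqrt{qn}$ and $\Psi=(1-\gamma)z_\gamma+\varphi(z_\gamma)$. Every valid bound satisfies
\[
E(\bar V-V_{k_1})_+\ge\Psi\sigma_n-C\sqrt{\log m},
\]
where $C$ does not depend on the bound. If $\alpha_0=\alpha_1$ and $\kappa>0$, then
\[
E(\bar V\LUB-V_{k_1})_+\le\Psi\sigma_n+C\sqrt{\log m}.
\]
\end{Theorem}
\begin{proof}
Write $z=z_\gamma$ and $\delta=\Lambda/n$, so that $\delta\sigma_n=O(\sqrt{\log m})$. For a standard normal $G$,
\[
\Psi=E(z-G)_+=\int_0^\infty\Phi(z-y)\,dy.
\]
Choose $k^\pm=n\pm\lceil K\Lambda\rceil$ so that $k^-\le k_1<k^+$ on $\cE$.

\emph{Upper bound.} The process $S_k=V_k-BD_k$ has independent, bounded, centered increments, of variances $\sigma^2p_i$. On $\cE$ we have $\beta_{d_1}(\gamma)-V_{k_1}=z\sigma_n-S_{k_1}+O(\sqrt{\log m})$ and $\tau\le k^+$. By Theorem~\ref{thm:size}(b), \eqref{eq:tau} and optional stopping for the submartingale $(z\sigma_n-S_k)_+$,
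\begin{align*}
E(\bar V\LUB-V_{k_1})_+&\le E(z\sigma_n-S_{\tau\wedge k^+})_++C\sqrt{\log m}\\
&\le E(z\sigma_n-S_{k^+})_++C\sqrt{\log m}.
\end{align*}
The mean central limit theorem \cite{Gold} states that if $S$ is a sum of independent centered variables $Y_i$ and $f$ is $1$-Lipschitz, then $|Ef(S)-Ef(G\sqrt{\mathrm{Var}\,S})|\le\sum_iE|Y_i|^3/\mathrm{Var}\,S$. For $S_{k^+}$ the right side is $O(1)$, and the standard deviation is $\sigma\sqrt{\Pi_{k^+}}=\sigma_n(1+O(\delta))$. The upper bound follows.

\emph{Lower bound.} We turn some false nulls into true nulls without changing the labels. Generate the model from iid uniform variables $\omega_i$ on $(0,1)$: let $L_i=-1$ if $\omega_i\le p_i$, and $i\in N$ if $\omega_i\le(1+B)p_i$. Put $\bar y=z+\sqrt{2\log m}$ and $\bar\eps=\bar y\sigma_n/(qn)=O(\delta)$. For $0\le\eps\le\bar\eps$ define
\[
N^\eps=N\cup\{i\le k^+:\omega_i\le(1+B+\eps)p_i\},\qquad Z_\eps=\#\{i\in N^\eps\setminus N:i\le k_1\}.
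\]
By (R3) these thresholds are below $1$. Let $Y=\bar V-V_{k_1}$. Then $Y<Z_\eps$ exactly when $\bar V$ fails with $N^\eps$ as the set of true nulls.

Condition on $N^\eps$, and let $r$ be the number of its elements up to $k^+$. The labels are then independent. These $r$ labels have decoy probability $R_\eps=1/(1+B+\eps)$, the other labels in $N^\eps$ have decoy probability $R$, and the rest are target wins. If $R_\eps$ were replaced by $R$, validity would give $\{Y<Z_\eps\}$ probability at most $\gamma$. This event is thus a randomized level-$\gamma$ test of $R$ against $R_\eps$ based on $r$ trials. By the Neyman--Pearson lemma,
\[
P(Y<Z_\eps\mid N^\eps)\le P(\mathrm{Bin}(r,R_\eps)\le x),
\]
where $x$ is the smallest integer with $P(\mathrm{Bin}(r,R)\le x)>\gamma$.

By Hoeffding's inequality, $r=qn/R+O(\Lambda)$ with probability at least $1-m^{-2}$. By the Berry--Esseen theorem, $x=Rr-z\sqrt{rR(1-R)}+O(1)$. Write $\eps=y\sigma_n/(qn)$. Using $R-R_\eps=\eps RR_\eps$, $R(1-R)=BR^2$ and $\sigma^2=B/R$, we find for such $r$ that
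\[
\frac{x-R_\eps r}{\sqrt{rR_\eps(1-R_\eps)}}=y-z+O(\delta(1+y)).
\]
A second application of the Berry--Esseen theorem gives, for $0\le y\le\bar y$,
\begin{equation}\label{eq:NP}
P(Z_\eps\le Y)\ge\Phi\big(z-C\delta-(1+C\delta)y\big)-C/\sqrt n .
\end{equation}

We next integrate over $\eps$. Let $\mathcal F$ be the $\sigma$-field generated by $N$, $L$ and $\bar V$, and let $F$ be the set of false nulls $i\le k_1\wedge k^+$ with $p_i>0$. An index $i\in F$ joins $N^\eps$ at the time $\eps_i=\omega_i/p_i-(1+B)$. Given $\mathcal F$ these times are independent, and $\eps_i$ has the constant density $f_i=p_i/(1-p_i/R)\le1/\eta$ on $(0,\bar\eps)$. At most $Y_++1$ indices of $F$ are preceded in time by no more than $Y$ other indices. At most $Z_\eps$ indices other than $i$ have joined by time $\eps$. Taking conditional expectations therefore gives
\[
Y_++1\ge\Big(\sum_{i\in F}f_i\Big)\int_0^{\bar\eps}P(Z_\eps\le Y\mid\mathcal F)\,d\eps .
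\]
On $\cE$ the sum is at least $\sum_{i\le k^-}f_i1_{\{i\notin N\}}$, whose mean is $\Pi_{k^-}$. By Hoeffding's inequality it is at least $qn-C\Lambda$ outside an $\mathcal F$-measurable event of probability at most $2m^{-2}$. Taking expectations and using \eqref{eq:NP},
\[
EY_++1\ge(1-C\delta)\,\sigma_n\int_0^{\bar y}\Big\{\Phi\big(z-C\delta-(1+C\delta)y\big)-C/\sqrt n\Big\}dy .
\]
The integral of the first term over $(0,\infty)$ is $\Psi-O(\delta)$, and its part beyond $\bar y$ is at most $1/m$. Also $\bar y/\sqrt n=O(\delta)$. Hence $EY_+\ge\Psi\sigma_n-C\sqrt{\log m}$.
\end{proof}

\begin{Remark}\label{rem:two}
In a clean model $N_d=U_d$ for $d\le D_m$. By Donsker's theorem and Lemma~\ref{lem:loc}, no band can therefore satisfy Theorem~\ref{thm:size}(a) with a constant smaller than $z(\theta)$. Similarly, suppose $\theta>1$ and a pair of bounds is at most $\beta_{d_h}(\gamma)+o_P(\sqrt n)$ at both cutoffs $k_h$. The probability that one of them fails is then asymptotically at least
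\[
P\big(W_1>z_\gamma\text{ or }W_\theta>z_\gamma\sqrt\theta\big)>\gamma .
\]
So for the label laws of Remark~\ref{rem:ex}, a simultaneous envelope that is not tuned to $\alpha$ can match TDC-LUB to first order at no more than one FDR level. This applies to the envelopes of \cite{KR,LMG,MBR} and to their improvements by closed testing.
\end{Remark}

\section{Discussion}

Proposition~\ref{prop:det} shows that the simultaneity correction of UB is needed when the bound uses only the number of decoy wins. The full label sequence can rule out the configurations that make it necessary. TDC-LUB uses this information without additional assumptions, and in regular models it pays only a bounded number of false discoveries for the selection of the cutoff. Theorem~\ref{thm:size} suggests $\kappa=0$ for a range of levels and a positive $\kappa$ for a single level.

There are three limitations. First, the range of levels must be fixed in advance. Outside $I$ the band is $\zeta_d$, which is $Bd+O(\sqrt{d\log m}+\log m)$ for $\nu=m^{-2}$ and is no tighter than UB. Second, our optimality result concerns clean regular models, although validity and domination do not require them. Third, we have not measured the gain on data. For short lists $J^\circ$ may be unaffordable, in which case LUB equals UB on $I$. Theorem~\ref{thm:free} has no such condition and can be chosen in advance as an alternative.

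\begin{thebibliography}{99}
\bibitem{BC} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2015.
\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 1995.
\bibitem{ELFNK} A. Ebadi, D. Luo, J. Freestone, W.~S. Noble and U. Keich. Bounding the FDP in competition-based control of the FDR. arXiv:2302.11837, 2023.
\bibitem{EG} J.~E. Elias and S.~P. Gygi. Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. \emph{Nature Methods} 4, 2007.
\bibitem{GHS} J.~J. Goeman, J. Hemerik and A. Solari. Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Ann. Statist.} 49, 2021.
\bibitem{Gold} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 2010.
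\bibitem{GR} W. Guo and J. Romano. A generalized Sidak-Holm procedure and control of generalized error rates under independence. \emph{Stat. Appl. Genet. Mol. Biol.} 6, 2007.
\bibitem{JS} L. Janson and W. Su. Familywise error rate control via knockoffs. \emph{Electron. J. Stat.} 10, 2016.
\bibitem{KR} E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 2020.
\bibitem{LF} L. Lei and W. Fithian. Power of ordered hypothesis testing. \emph{Proc. ICML}, 2016.
\bibitem{LMG} J. Li, M.~H. Maathuis and J.~J. Goeman. Simultaneous false discovery proportion bounds via knockoffs and closed testing. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem{Luo} D. Luo, A. Ebadi, K. Emery, Y. He, W.~S. Noble and U. Keich. Competition-based control of the false discovery proportion. arXiv:2011.11939.
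\bibitem{MBR} I. Meah, G. Blanchard and E. Roquain. False discovery proportion envelopes with $m$-consistency. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{ZF} T. Zrnic and W. Fithian. Locally simultaneous inference. \emph{Ann. Statist.} 52, 2024.
\bibitem{ZF2} T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.
\end{thebibliography}

\section{Supplementary Material}

\subsection{TDC-LUB as an algorithm}

The input consists of the sorted labels and $B,\gamma,\alpha_0,\alpha_1,\nu,\kappa$.
\begin{enumerate}
\item Compute $k_0$ and $k_1$ from \eqref{eq:AS}. If $k_1=0$, return $0$.
\item Compute $u_\Delta$, the uniform band $\xi$, the constant $w$ and the interval $I$.
\item Compute the windows $J^\circ$ and $\hat J$ of \eqref{eq:windows}.
\item If $J^\circ$ is affordable, find $\hat u=u(\hat J)$ by bisection over $\cR$, and find $\hj$.
\item Form the band \eqref{eq:LUB}, and return $\bar V_k[\xi\LUB]/(T_k\vee1)$ for each cutoff $k$ of interest.
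\end{enumerate}

\subsection{Computing the crossing probabilities}

No simulation is needed. To compute $P(U_d\le\psi_d\text{ for all }d\in[s,e])$, set $\psi_d=\infty$ for $d<s$, $f_0(v)=1_{\{v=0\}}$ and $\tilde f_d(-1)=0$, and iterate
\[
\tilde f_d(v)=Rf_{d-1}(v)+(1-R)\tilde f_d(v-1),\qquad f_d(v)=\tilde f_d(v)1_{\{v\le\psi_d\}}
\]
for $1\le d\le e$ and $0\le v\le\psi_e$. The probability is $\sum_vf_e(v)$. At most $\sum_{d\in\Delta}(\xi_d+1)$ elements of $\cR$ are at least $u_\Delta$, so the whole procedure takes a number of arithmetic operations polynomial in $m$.

\end{document}
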